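# Towards a Short Proof of GNTK Collapse: A Monotonicity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Graph Neural Tangent Kernel (GNTK) describes the training of infinitely wide graph convolutional networks. The main theorem of Huang et al. (2022) says that, at the edge of chaos, all entries of this kernel approach one affine function of the depth, with an exponentially small error. We give a short, self-contained proof for both activations they consider, ReLU and Tanh, with arbitrary node features. The idea is that a non-linear transformation never moves a nonnegative covariance further below a common upper bound on the variances. The elementary argument that a Markov chain mixes therefore applies to the whole network. No Taylor expansion, eigenvalue estimate or convergence rate for fully connected networks is needed.

## 1 Introduction

Graph convolutional networks (GCNs) alternate neighborhood averaging with non-linear transformations. Repeated averaging makes nodes hard to tell apart, an effect known as *over-smoothing* (Oono & Suzuki, 2020). Huang et al. (2022) connected this effect to optimization. By their Theorem 1, the GNTK of a deep GCN is exponentially close to a constant matrix, so gradient descent is exponentially slow in all directions but one.

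Their proof builds on the large-depth analysis of multi-layer perceptrons (MLPs) by Hayou et al. (2019a). It expands the correlation map near its fixed point and carries the remainders through two inductions. The first induction takes the limit as given and uses that the error is already small relative to it. This suggests two questions:

- *Can the transformations be controlled by inequalities, without expansions?*
- *Can the same inequalities produce the limit from an arbitrary input?*

Both can be done. Our contributions are as follows:

- For ReLU, we obtain exponential convergence of the covariance from the inequality $\mathbb E(xy)_+\ge \mathbb E[xy]$.
- For Tanh, we obtain it from bounds on first derivatives. Negative covariances are handled by adding one isolated node to the graph.
- In both cases, we deduce the theorem by summing a linear recursion with exponentially small errors.

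## 2 Background and Preliminaries

Inequalities between matrices are entrywise, and $\|M\|$ is the largest absolute entry of $M$. In a matrix expression, a scalar stands for the constant matrix with that value. The vectorization of $M$ is $\vec M$.

### 2.1 Infinitely-wide Transformations

Let $(x,y)$ be a centered Gaussian pair with variances $a,b$ and covariance $c$. For an activation $\phi$, define

$$
g(a,b,c)=\sigma_w^2\,\mathbb E[\phi(x)\phi(y)]+\sigma_b^2,\qquad
\dot g(a,b,c)=\sigma_w^2\,\mathbb E[\phi'(x)\phi'(y)],\qquad
V(a)=g(a,a,a).
$$

For a positive semidefinite matrix $K$, let $F(K)$ have entries $g(K(u,u),K(u',u'),K(u,u'))$, and define $\dot F(K)$ likewise from $\dot g$. The matrix $F(K)$ is again positive semidefinite.

Following Huang et al., we work at the *edge of chaos*:

- **ReLU:** $\phi(x)=x_+$, $\phi'(x)=1_{x>0}$, $\sigma_w^2=2$ and $\sigma_b^2=0$.
- **Tanh:** $\phi=\tanh$, and there is $q^*>0$ with $V(q^*)=q^*$ and $\dot g(q^*,q^*,q^*)=1$.

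We use two classical Gaussian identities. The first is Price's formula (Price, 1958). Let $\psi$ be smooth and bounded, with bounded derivatives. Then $\mathbb E[\psi(x)\psi(y)]$ is continuous on the convex cone $\{a,b\ge0,\ c^2\le ab\}$, and in its interior

$$
\partial_c\,\mathbb E[\psi(x)\psi(y)]=\mathbb E[\psi'(x)\psi'(y)],\qquad
\partial_a\,\mathbb E[\psi(x)\psi(y)]=\tfrac12\mathbb E[\psi''(x)\psi(y)].
\tag{1}
$$

The second is the quadrant probability (see Cho & Saul, 2009): for $a,b>0$,

$$
2\,\mathbb P(x>0,\ y>0)=1-\tfrac1\pi\arccos\big(c/\sqrt{ab}\big).
\tag{2}
$$

### 2.2 Graph Aggregation

Let $G$ be an undirected graph on $n$ nodes with features $X\in\mathbb R^{n\times d}$. Let $P$ be the matrix that averages uniformly over each node and its neighbors. Aggregation acts on kernels by $\mathcal AM=PMP^T$. It preserves positive semidefiniteness, entrywise order and constant matrices. After vectorization it is the transition matrix $\mathcal A(G)=P\otimes P$.

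## 3 Monotonicity Leads to Exponential Collapse

### 3.1 GNTK Formulation

The Gaussian process kernel (GPK) $\Sigma$ and the GNTK $\Theta$ start from $\Sigma^{(0)}_{(0)}=\Theta^{(0)}_{(0)}=XX^T$. Unit $l$ applies $R$ transformations: for $1\le r\le R$,

$$
\Sigma^{(l)}_{(r)}=F\big(\Sigma^{(l)}_{(r-1)}\big),\qquad
\dot\Sigma^{(l)}_{(r)}=\dot F\big(\Sigma^{(l)}_{(r-1)}\big),\qquad
\Theta^{(l)}_{(r)}=\Theta^{(l)}_{(r-1)}\odot\dot\Sigma^{(l)}_{(r)}+\Sigma^{(l)}_{(r)},
\tag{3}
$$

where $\odot$ is the entrywise product. Consecutive units are joined by aggregation:

$$
\Sigma^{(l+1)}_{(0)}=\mathcal A\Sigma^{(l)}_{(R)},\qquad
\Theta^{(l+1)}_{(0)}=\mathcal A\Theta^{(l)}_{(R)}.
\tag{4}
$$

### 3.2 The GNTK in the Large Depth

**Theorem 1** (Convergence rate of GNTK; Huang et al., 2022). *Let $\phi$ be ReLU or Tanh at the edge of chaos, and let $X$ and $R$ be arbitrary. Suppose that $\mathcal A(G)$ is irreducible and aperiodic, and let $\vec\pi$ be its stationary distribution. There are $q\ge0$, $\theta\in\mathbb R$, $C>0$ and $0<\alpha<1$ such that*

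$$
\big\|\Theta^{(l)}_{(r)}-(Rl+r)\,q-\theta\big\|\le C\alpha^l\qquad(l\ge0,\ 0\le r\le R).
$$

*Hence, with $\vec v=q\vec 1$ and $\vec v\,'=(\theta+rq)\vec 1$, all nodes $u,u'$ satisfy*

$$
\big|\Theta^{(l)}_{(r)}(u,u')-\vec\pi^{\,T}(Rl\,\vec v+\vec v\,')\big|\le C\alpha^l .
$$

The proof has three parts. A fixed number of aggregations moves every entry of $\Sigma$ a fixed fraction of the way from the smallest entry to the largest. The transformations in between do not undo this progress, so $\Sigma$ converges exponentially to a constant $q$. Each transformation then adds $q$ to $\Theta$, up to an exponentially small error. Appendix A gives the complete proof.

**Remark 1.** We read three details of the original statement as its original proof does.

1. The vector $\vec v\,'$ may depend on $r$, which their induction holds fixed.
2. There is no bias term in $\dot\Sigma$. Their displayed definition has an extra $+\sigma_b^2$, but their proof uses the standard definition (3), under which $\dot\Sigma\to1$.
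3. For Tanh, $q^*>0$. Their proof divides by this number.

None of these weakens the result, since Appendix B shows that the statement is false if any one is dropped. The last two do not affect ReLU.

## 4 Related Work

**Neural Tangent Kernel.** The tangent kernel is due to Jacot et al. (2018), and its graph version to Du et al. (2019). Poole et al. (2016) and Hayou et al. (2019a; 2019b) study deep networks without a graph. The ReLU inequality and the equal-variance slope bound in Lemma 2 are standard in that literature, and we reprove them. Sabanayagam et al. (2023) compute graph tangent kernels on population block models. Combette et al. (2026) study the algebraic behavior of MLPs at the endpoint $q^*=0$.

**Deep Graph Neural Networks.** Oono & Suzuki (2020) and Cai & Wang (2020) prove over-smoothing under norm bounds on the weights. DeZoort & Hanin (2023) prove it for randomly initialized ReLU networks. Closest to our ReLU argument is Niu et al. (2023), who show that the smallest correlation of a bias-free ReLU GPK with symmetric aggregation increases to one. We likewise follow an extreme entry, but of the covariance, on which aggregation acts linearly. This gives a rate. For sigmoidal activations, Epping et al. (2024) analyze the GPK by linearizing at an equilibrium. We know of no proof of Theorem 1 other than the original one.

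**Classical tools.** Lemma 1 is Doeblin's argument (see Levin & Peres, 2017). The view of $\mathcal A(G)$ as a Markov chain, and the plan of treating $\Sigma$ before $\Theta$, come from Huang et al. The extra node in Lemma 3 is a second input in the sense of Poole et al. Its role resembles that of the ghost spin of Griffiths (1967), with the bias as the external field.

## 5 Conclusion and Discussion

The collapse of the GNTK follows from the mixing of a Markov chain and one-sided bounds on a single transformation. The polynomial rates at which MLPs lose information play no role. Like the original theorem, ours asserts the existence of a rate $\alpha<1$, and we have not tried to optimize it.

## A Appendix: Proofs for Theorem 1

The constants $C$ and $\alpha\in(0,1)$ do not depend on the depth, and are enlarged finitely many times.

### A.1 Convergence of Aggregation

An irreducible aperiodic transition matrix has a strictly positive power (Levin & Peres, 2017, Proposition 1.7). Fix $k\ge1$ and $\delta\in(0,1)$ such that all entries of $\mathcal A(G)^k$ are at least $\delta$.

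**Lemma 1** (Averaging). *Every $n\times n$ matrix $M$ satisfies*

$$
(1-\delta)\min M+\delta\max M\ \le\ \mathcal A^kM\ \le\ (1-\delta)\max M+\delta\min M,
\tag{5}
$$

*and $\|\mathcal A^lM-\vec\pi^{\,T}\vec M\|\le C\alpha^l\|M\|$, with $C,\alpha$ independent of $M$.*

*Proof.* Each entry of $\mathcal A^kM$ is an average that gives every entry of $M$ weight at least $\delta$. This proves (5). Hence the entries of $\mathcal A^lM$ lie in an interval of length $2(1-\delta)^{\lfloor l/k\rfloor}\|M\|$. The interval contains their $\vec\pi$-average, which is $\vec\pi^{\,T}\vec M$ by stationarity. ∎

### A.2 Monotonicity of One Transformation

**Lemma 2** (One transformation). *For ReLU, $V(a)=a$ and $g(a,b,c)\ge\max\{c,0\}$.*

*For Tanh, there is $\kappa\in(0,1)$ such that, whenever $s\ge q^*$, $0\le a,b\le s$ and $0\le c\le\sqrt{ab}$:*

1. *$g(a,b,c)\ge g(s,s,c)$, and $g(s,s,\cdot)$ is nonnegative and increasing on $[0,s]$;*
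2. *$V(s)-g(s,s,c)\le s-c$, with strict inequality if $c<s$;*
3. *$0\le V(s)-V(a)\le\kappa(s-a)$.*

*Proof.* **ReLU activation.** Since $(x,y)$ and $(-x,-y)$ have the same law,

$$
g(a,b,c)=\mathbb E\big[x_+y_++(-x)_+(-y)_+\big]=\mathbb E(xy)_+ .
$$

Both claims follow.

**Tanh activation.** For $a>0$, the variable $y$ is $(c/a)x$ plus an independent centered Gaussian. Thus $\mathbb E[\phi(y)\mid x]$ is odd and nondecreasing in $x$, whereas $\phi''(x)$ has the sign of $-x$. By (1), $\partial_ag\le0$, and by symmetry $\partial_bg\le0$. Raising $a$ and then $b$ to $s$ gives $g(a,b,c)\ge g(s,s,c)$. Degenerate cases follow by continuity.

Now take $a=b=s$ and $0\le c<s$. By (1),

$$
0<\partial_c\,g(s,s,c)=\sigma_w^2\,\mathbb E[\phi'(x)\phi'(y)]<\sigma_w^2\,\mathbb E[\phi'(x)^2]\le1 .
$$

The middle inequality is Cauchy–Schwarz, which is strict because $(x,y)$ has a positive density. The last holds because $\phi'(x)^2$ decreases in $|x|$, $s\ge q^*$, and equality holds at $s=q^*$. Since $g(s,s,0)=\sigma_b^2$ and $g(s,s,s)=V(s)$, parts 1 and 2 follow.

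Finally, $V$ is nondecreasing because $\tanh^2x$ increases in $|x|$. Write $V(a)=\sigma_b^2+a\,\eta(a)$, with $\eta(0)=\sigma_w^2$. The function $\eta$ is positive and nonincreasing, because $\tanh(x)/x$ decreases in $|x|$. Hence

$$
V(s)-V(a)\le(s-a)\,\eta(s)\le(s-a)\,\eta(q^*).
$$

Take $\kappa=\eta(q^*)=(q^*-\sigma_b^2)/q^*$. Part 2 with $s=q^*$ and $c=0$ gives $\kappa<1$. ∎

### A.3 Convergence of GPK

If $R=0$, Theorem 1 is Lemma 1. If $\phi$ is ReLU and $X=0$, then $\Theta$ vanishes. We exclude these two cases from now on.

Number the transformations consecutively by setting $K_{Rl+r}=\Sigma^{(l)}_{(r)}$ for $0\le r<R$. Then

$$
K_{t+1}=\mathcal A_tF(K_t),
$$

where $\mathcal A_t=\mathcal A$ if $R$ divides $t+1$, and $\mathcal A_t$ is the identity otherwise. Any $Rk$ consecutive steps contain exactly $k$ aggregations.

For Tanh, put $s_0=\max\{q^*,\|K_0\|\}$ and $s_{t+1}=V(s_t)$. The largest entry of a positive semidefinite matrix lies on its diagonal, so Lemma 2(3) gives inductively

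$$
K_t\le s_t,\qquad 0\le s_t-q^*\le\kappa^t(s_0-q^*).
\tag{6}
$$

**Lemma 3** (Eventual positivity). *For Tanh, $K_t\ge0$ for all large $t$.*

*Proof.* Add an isolated node $o$ with $K_0(o,o)=s_0$ and $K_0(u,o)=0$ for $u\in G$, and run the recursion on the enlarged graph. The entries indexed by $G$ are unchanged, and $K_t(o,o)=s_t$.

Let $c_t=\min_{u\in G}K_t(u,o)$, so that $c_0=0$ and $c_t\le s_t$. Aggregation averages the entries $(u,o)$, $u\in G$, among themselves. Lemma 2(1) therefore gives inductively

$$
c_{t+1}\ge g(s_t,s_t,c_t)\ge0 .
$$

By Lemma 2(2), the nonnegative sequence $s_t-c_t$ is nonincreasing. Thus $c_t$ has a limit $c\in[0,q^*]$, and $c\ge g(q^*,q^*,c)$. The strict inequality in Lemma 2(2) forces $c=q^*$.

The quadratic form of $K_t$ is nonnegative at $e_u+e_{u'}-2e_o$, where $e_u$ denotes a coordinate vector. This gives

$$
K_t(u,u')\ge4c_t-3s_t\longrightarrow q^*>0. \qquad ∎
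$$

**Lemma 4** (Convergence of GPK). *There is $q>0$ with $\|K_t-q\|\le C\alpha^t$. For Tanh, $q=q^*$.*

*Proof.* **ReLU activation.** Let $m_t=\min K_t$ and $M_t=\max K_t$. By Lemma 2, $F$ fixes the diagonal and lowers no entry. The intervals $[m_t,M_t]$ are therefore nested, and by (5),

$$
K_{t+Rk}\ge\mathcal A^kK_t\ge m_t+\delta(M_t-m_t).
$$

So their lengths shrink by a factor $1-\delta$ every $Rk$ steps. Let $q$ be their common point. Since $F(K_0)\ge0$, (5) also gives $K_{Rk}\ge\mathcal A^kF(K_0)\ge\delta M_0>0$. Hence $q>0$.

**Tanh activation.** Let $t$ be large enough that $K_j\ge0$ for all $j\ge t$. Consider the gaps before and after a transformation,

$$
D_t=s_t-K_t\ge0,\qquad D_t'=s_{t+1}-F(K_t),
$$

so that $D_{t+1}=\mathcal A_tD_t'$. Parts 1 and 2 of Lemma 2 give $D_j'\le D_j$ for all $j\ge t$. Part 3, applied to a diagonal entry, gives $\min D_t'\le\kappa\|D_t\|$. By (5),

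$$
0\le D_{t+Rk}\le\mathcal A^kD_t'\le(1-\delta+\delta\kappa)\,\|D_t\| .
$$

Thus $D_t$ decays exponentially, and (6) finishes the proof. ∎

### A.4 Convergence of GNTK

*Proof of Theorem 1.* We first check that, for $1\le r\le R$,

$$
\Sigma^{(l)}_{(r)}=q+O(\alpha^l),\qquad \dot\Sigma^{(l)}_{(r)}=1+O(\alpha^l).
\tag{7}
$$

These matrices are $F(K_t)$ and $\dot F(K_t)$ with $t=Rl+r-1\ge l$.

- For Tanh, $g$ and $\dot g$ are Lipschitz by (1), and their values at $(q^*,q^*,q^*)$ are $q^*$ and $1$. So Lemma 4 gives (7).
- For ReLU, the first estimate follows from $m_t\le F(K_t)\le M_t$. Since $q>0$, every correlation $\rho$ of $K_t$ is $1-O(\alpha^l)$ for large $l$. The second estimate follows from (2) and $\arccos\rho=O(\sqrt{1-\rho})$, after enlarging $\alpha$.

Aggregation does not increase $\|\Theta\|$. By (3) and (7), a transformation in unit $l$ increases it to at most $(1+C\alpha^l)\|\Theta\|+C$. Since $\prod_l(1+C\alpha^l)^R$ is finite, $\|\Theta^{(l)}_{(r)}\|=O(l+1)$. Substituting this bound and (7) into (3), and enlarging $\alpha$ to absorb the factor $l+1$, we get

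$$
\Theta^{(l)}_{(r)}=\Theta^{(l)}_{(0)}+rq+O(\alpha^l)\qquad(0\le r\le R).
\tag{8}
$$

Put $Y_l=\Theta^{(l)}_{(0)}-Rlq$. By (4) and (8), $Y_l=\mathcal AY_{l-1}+E_l$ with $\|E_l\|=O(\alpha^l)$. Set $E_0=Y_0$ and $\theta=\sum_{j\ge0}\vec\pi^{\,T}\vec E_j$. Lemma 1 gives

$$
Y_l=\sum_{j=0}^l\mathcal A^{l-j}E_j
=\sum_{j=0}^l\Big(\vec\pi^{\,T}\vec E_j+O(\alpha^{l-j}\alpha^j)\Big)
=\theta+O\big((l+1)\alpha^l\big).
$$

Enlarging $\alpha$ once more and using (8) proves the theorem. ∎

## B Appendix: Necessity of the Conventions in Remark 1

This appendix is not used in the proof. Each example is a graph with one node.

**Dependence on $r$.** For ReLU with $XX^T=1$, we have $\Theta^{(l)}_{(r)}=Rl+r+1$. So the constant term depends on $r$.

**No bias in $\dot\Sigma$.** Take Tanh with $XX^T=q^*>0$. Then $\sigma_b^2=(1-\kappa)q^*>0$ by the proof of Lemma 2. If $\sigma_b^2$ were added to $\dot\Sigma$, each transformation would send $\Theta$ to $(1+\sigma_b^2)\Theta+q^*$, and $\Theta$ would grow exponentially.

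**Positivity of $q^*$.** For Tanh, $q^*=0$ means $\sigma_w=1$ and $\sigma_b=0$. Take $R=1$ and $X\ne0$, and write $s_l=\Sigma^{(l)}_{(0)}$ and $T_l=\Theta^{(l)}_{(0)}$. Since $0<V(s)<s$ for $s>0$, the sequence $s_l$ decreases to $0$. Taylor's formula gives

$$
V(s)=s-2s^2+O(s^3),\qquad \dot g(s,s,s)=1-2s+7s^2+O(s^3).
$$

Hence $1/s_{l+1}-1/s_l\to2$, so $s_l\sim1/(2l)$, and

$$
T_{l+1}-T_l=s_l-2s_l^2+O(s_l^3)-\big(2s_l-7s_l^2+O(s_l^3)\big)T_l .
$$

Suppose that $T_l=ql+\theta+O(\alpha^l)$. Letting $l\to\infty$ gives $q=-q$, so $q=0$ and the left side is exponentially small. The right side is then $(1-2\theta)s_l+(7\theta-2)s_l^2+O(s_l^3)$. These two coefficients cannot both vanish, which is a contradiction.
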